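# Sections of the Range of the Pseudomonotone Second-order Cone Linear Complementarity Problem: How Many Cones Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhang and Shen showed that the range of a pseudomonotone linear complementarity problem over one second-order cone has one of four explicit forms. We measure how fast this simplicity is lost over a product of cones, counting the cones and leaving their dimensions free. First, every real algebraic subset of $\mathbb R^d$, whatever its degree, is an affine section of the range of a monotone problem over $d+1$ cones. Second, this number is optimal, even for pseudomonotone matrices. For $d\ge2$, the nonempty real zero set of any smooth projective hypersurface of sufficiently large degree needs exactly $d+1$ cones. Third, every semialgebraic subset of $\mathbb R^d$ is a section of the range of a monotone problem over at most $d^2+5d+2$ cones, and two cones suffice when $d=1$.

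**Key words.** Pseudomonotone; SOCLCP; Range of the SOCLCP; Semialgebraic set; Covering gonality

**AMS subject classifications.** 90C33, 14P10

## 1 Introduction

Let $\mathbb K^n=\{(x_1,\bar{\boldsymbol x})\in\mathbb R\times\mathbb R^{n-1}:\|\bar{\boldsymbol x}\|\le x_1\}$ be the second-order cone, and let $\mathbb K=\mathbb K^{n_1}\times\cdots\times\mathbb K^{n_k}$ be a product of $k$ such cones. For a square matrix $M$ and a vector $\boldsymbol q$, the second-order cone linear complementarity problem (SOCLCP) asks for $\boldsymbol x$ with

$$\mathbb K\ni\boldsymbol x\perp M\boldsymbol x+\boldsymbol q\in\mathbb K.\tag{1.1}$$

The *range* $\mathcal R(\mathbb K,M)$ consists of the vectors $\boldsymbol q$ for which (1.1) is solvable.

Over the nonnegative orthant, the range of a monotone problem is a convex polyhedral cone [6]. A single second-order cone is also well understood. Kong, Xiu and Han [12] described the solution sets of monotone problems, and Yang and Yuan [21] characterized unique solvability for all $\boldsymbol q$. Building on Gowda [9] and Tao [19], Yang, Zhang and Shen [22] treated pseudomonotone matrices. They gave four formulas for the range, and one eigenpair decides which formula applies. Their paper is the closest earlier work, and we ask how far such a description can extend to several cones.

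For monotone $M$, the range always contains the interior of its convex hull, by Minty's theorem [14]. The difficulty is therefore to say which boundary points belong to it. This question is studied for general subdifferentials in [15], and the underlying failures of conic duality are analyzed in [17]. Lower bounds for second-order cone representations, such as [8], concern convex sets. We know of no earlier result relating the number of cones to the nonconvex sets that a range can contain as sections.

We call $S\subset\mathbb R^d$ a *section* of $\mathcal R(\mathbb K,M)$ if

$$S=\{\boldsymbol p\in\mathbb R^d:\boldsymbol q(\boldsymbol p)\in\mathcal R(\mathbb K,M)\}\tag{1.2}$$

for an affine map $\boldsymbol q(\cdot)$. Let $\nu(S)$ be the least $k$ for which this is possible with $M$ monotone, and let $\nu_{\rm ps}(S)\le\nu(S)$ be the least $k$ with $M$ pseudomonotone on $\mathbb K$. The dimensions $n_i$ are unrestricted, and $M$ need not be symmetric. We prove three results.

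1. Every real algebraic set $S\subset\mathbb R^d$ has $\nu(S)\le d+1$ (Theorem 4.1). Moreover, two cones give every finite union of points and intervals on a line, whereas one cone gives at most two components.

2. Let $d\ge2$, and let $S\ne\emptyset$ be the real zero set of a polynomial that defines a smooth complex projective hypersurface. If the degree exceeds a threshold depending only on $d$, then $\nu_{\rm ps}(S)=\nu(S)=d+1$ (Theorem 4.2). An example is the unit sphere of the $\ell_m$-norm for large even $m$.

3. Every semialgebraic set $S\subset\mathbb R^d$ has $\nu(S)\le d^2+5d+2$ (Theorem 4.3). The bound is independent of the number and degrees of the defining polynomials. Every section is semialgebraic by the Tarski–Seidenberg theorem, so this identifies all possible sections.

Section 2 collects basic facts. Section 3 develops our two tools: the evaluation of polynomials by an SOCLCP with few cones, and a local description of sections by few parameters. Section 4 proves the theorems, and Section 5 lists open questions.

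## 2 Notations and preliminary results

### 2.1 Products of second-order cones

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\boldsymbol e_j$ for a standard unit vector, and $\boldsymbol x_{[i]}\in\mathbb R^{n_i}$ for the $i$th block of $\boldsymbol x$. The matrix $J=\mathrm{diag}(1,-1,\dots,-1)$ has the size required by the context. With $\Pi$ the projection onto $\mathbb K$, put

$$|\boldsymbol u|\triangleq\Pi(\boldsymbol u)+\Pi(-\boldsymbol u)=2\Pi(\boldsymbol u)-\boldsymbol u.$$

This map acts block by block. The next facts follow from the Cauchy–Schwarz inequality, Moreau's decomposition and the usual formula for $\Pi$.

**Lemma 2.1.**

(1) *If $\boldsymbol x,\boldsymbol y\in\mathbb K^n$ are nonzero and orthogonal, then both lie in $\mathrm{bd}(\mathbb K^n)$, and $\boldsymbol y=sJ\boldsymbol x$ for some $s>0$.*

(2) *The map $|\cdot|$ is nonexpansive and positively homogeneous. Moreover, $\mathbb K\ni\boldsymbol x\perp\boldsymbol y\in\mathbb K$ if and only if $\boldsymbol x+\boldsymbol y=|\boldsymbol x-\boldsymbol y|$.*

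(3) *In a single block, $|(\theta\|\boldsymbol v\|,\boldsymbol v)|=(\|\boldsymbol v\|,\theta\boldsymbol v)$ for $-1\le\theta\le1$.*

### 2.2 Pseudomonotonicity and sections of the range

The matrix $M$ is *monotone* if $\boldsymbol x^\top M\boldsymbol x\ge0$ for all $\boldsymbol x$. It is *pseudomonotone* on $\mathbb K$ if

$$\langle M\boldsymbol x,\boldsymbol z-\boldsymbol x\rangle\ge0\ \Longrightarrow\ \langle M\boldsymbol z,\boldsymbol z-\boldsymbol x\rangle\ge0\qquad(\boldsymbol x,\boldsymbol z\in\mathbb K).\tag{2.1}$$

We need two familiar consequences of (2.1); compare [7, 9].

**Lemma 2.2.** *Let $M$ be pseudomonotone on $\mathbb K$, and fix $\boldsymbol x^\circ\in\mathrm{int}(\mathbb K)$.*

(1) *If $(M\boldsymbol x^\circ)^\top\boldsymbol\xi=0$, then $\boldsymbol\xi^\top M\boldsymbol\xi\ge0$.*

(2) *If $\boldsymbol q\notin\mathcal R(\mathbb K,M)$, there is a nonzero $\boldsymbol w\in\mathbb K$ with $-M^\top\boldsymbol w\in\mathbb K$ and $\boldsymbol w^\top\boldsymbol q\le0$.*

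*Proof.* (1). Apply (2.1) to $\boldsymbol x^\circ$ and $\boldsymbol x^\circ+t\boldsymbol\xi$ for small $t>0$.

(2). Taking $\boldsymbol x=\boldsymbol0$ in (2.1) gives $\boldsymbol z^\top M\boldsymbol z\ge0$ on $\mathbb K$. A continuous variational inequality on a nonempty compact convex set is solvable [7]. Hence, for $R>0$, there is $\boldsymbol x_R\in\mathbb K$ with $\|\boldsymbol x_R\|\le R$ and

$$\langle M\boldsymbol x_R+\boldsymbol q,R\boldsymbol z-\boldsymbol x_R\rangle\ge0\qquad(\boldsymbol z\in\mathbb K,\ \|\boldsymbol z\|\le1).$$

If $\|\boldsymbol x_R\|<R$, then $\boldsymbol x_R$ solves (1.1). Thus $\|\boldsymbol x_R\|=R$. Let $\boldsymbol w$ be a cluster point of $\boldsymbol x_R/R$ as $R\to\infty$. The choice $\boldsymbol z=\boldsymbol0$ gives $\boldsymbol q^\top\boldsymbol x_R\le0$, so $\boldsymbol w^\top\boldsymbol q\le0$.

Dividing by $R^2$ and passing to the limit gives $\langle M\boldsymbol w,\boldsymbol z-\boldsymbol w\rangle\ge0$. By (2.1), $\langle M\boldsymbol z,\boldsymbol z-\boldsymbol w\rangle\ge0$. Replace $\boldsymbol z$ by $t\boldsymbol z$, divide by $t$ and let $t\downarrow0$. Then $\boldsymbol w^\top M\boldsymbol z\le0$ on $\mathbb K$, and self-duality of $\mathbb K$ finishes the proof. □

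**Lemma 2.3.** *Let $S$ be given by (1.2) with $M$ pseudomonotone, and suppose that*

$$\mathrm{int}(\mathrm{conv}\,S)\not\subset S.\tag{2.2}$$

*Then there is a nonzero $\boldsymbol w\in\mathbb K$ such that $\boldsymbol y=M\boldsymbol x+\boldsymbol q(\boldsymbol p)$ is orthogonal to $\boldsymbol w$ for every $\boldsymbol p\in S$ and every corresponding solution $\boldsymbol x$.*

*Proof.* Take $\boldsymbol p^0\in\mathrm{int}(\mathrm{conv}\,S)\setminus S$ and apply Lemma 2.2 (2) to $\boldsymbol q(\boldsymbol p^0)$. For $\boldsymbol p\in S$, both terms on the right of

$$\boldsymbol w^\top\boldsymbol q(\boldsymbol p)=\boldsymbol w^\top\boldsymbol y+(-M^\top\boldsymbol w)^\top\boldsymbol x$$

are nonnegative. The affine function on the left is thus nonnegative on $\mathrm{conv}\,S$ and nonpositive at an interior point. It vanishes identically, and so $\boldsymbol w^\top\boldsymbol y=0$. □

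**Corollary 2.1.** *If $S\subset\mathbb R$ and $\nu_{\rm ps}(S)=1$, then $S$ has at most two connected components.*

*Proof.* If $S$ is not convex, then (2.2) holds. By Lemmas 2.3 and 2.1 (1), a solution either has $\boldsymbol y=\boldsymbol0$, or has $\boldsymbol x\in\mathbb R_+\boldsymbol w$ and $\boldsymbol y\in\mathbb R_+J\boldsymbol w$ with $\boldsymbol w\in\mathrm{bd}(\mathbb K)$. The parameters that admit a solution of a given one of these two kinds form a convex set. □

## 3 Computable maps and the local structure of a section

### 3.1 $k$-computable maps

Let $\mathbb K$ have $k$ blocks, let $\|W\|<1$, and let $\boldsymbol c$ be an affine map. By the contraction principle, the equation

$$\boldsymbol u=W|\boldsymbol u|+\boldsymbol c(\boldsymbol p)\tag{3.1}$$

has a unique solution $\boldsymbol u(\boldsymbol p)$. We call a map *$k$-computable* if, on its domain, it is an affine function of $(\boldsymbol p,|\boldsymbol u(\boldsymbol p)|)$ for some such equation. In particular, $\boldsymbol u(\boldsymbol p)$ itself is $k$-computable. Affine changes of input and output cost no cones.

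The passage between absolute value equations and complementarity problems is standard [11, 13]. Monotone equilibrium problems are used as computing networks in [20].

**Lemma 3.1.**

(1) *The map $\boldsymbol v\mapsto\|\boldsymbol v\|$ is $1$-computable, and hence so is $t\mapsto\max\{t,0\}$.*

(2) *If $G$ is $k$-computable and $H$ is $l$-computable on a set containing the graph of $G$, then $\boldsymbol p\mapsto(G(\boldsymbol p),H(\boldsymbol p,G(\boldsymbol p)))$ is $(k+l)$-computable.*

*Proof.* (1). Take $W=0$ and use $|(0,\boldsymbol v)|=(\|\boldsymbol v\|,\boldsymbol0)$.

(2). After substituting $G$, the equation for $H$ reads $\boldsymbol u'=W'|\boldsymbol u'|+C|\boldsymbol u|+\boldsymbol c'(\boldsymbol p)$. For $\eta>0$, the pair $(\boldsymbol u,\eta\boldsymbol u')$ satisfies an equation (3.1) with matrix $\begin{bmatrix}W&0\\ \eta C&W'\end{bmatrix}$. Its norm is less than one for small $\eta$. □

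The next lemma turns computed values into a solvability condition. It rests on the classical fact that a projection of $\mathbb K^3$ need not be closed.

**Lemma 3.2.** *If $(a_1,b_1,\dots,a_l,b_l):\mathbb R^d\to\mathbb R^{2l}$ is $k$-computable, then the set*

$$S=\bigcap_{j=1}^l\{\boldsymbol p:a_j(\boldsymbol p)>0\ \text{ or }\ b_j(\boldsymbol p)=0\}$$

*satisfies $\nu(S)\le k+l$.*

*Proof.* Put $\boldsymbol u=\boldsymbol x-\boldsymbol y$ and $|\boldsymbol u|=\boldsymbol x+\boldsymbol y$. By Lemma 2.1 (2), equation (3.1) is equivalent to the SOCLCP with data

$$M_1=(I+W)^{-1}(I-W),\qquad\boldsymbol q_1(\boldsymbol p)=-(I+W)^{-1}\boldsymbol c(\boldsymbol p).$$

If $\boldsymbol\xi\neq\boldsymbol 0$ and $\boldsymbol\xi'=M_1\boldsymbol\xi$, then $\boldsymbol\xi-\boldsymbol\xi'=W(\boldsymbol\xi+\boldsymbol\xi')$. Therefore $4\boldsymbol\xi^\top\boldsymbol\xi'=\|\boldsymbol\xi+\boldsymbol\xi'\|^2-\|\boldsymbol\xi-\boldsymbol\xi'\|^2>0$, so $M_1$ is positive definite. At the unique solution, $a_j(\boldsymbol p)$ and $b_j(\boldsymbol p)$ are the values of affine functions $A_j(\boldsymbol x,\boldsymbol p)$ and $B_j(\boldsymbol x,\boldsymbol p)$.

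Let $\boldsymbol g=(1,0,-1)^\top$ and $\eta>0$. Add $l$ blocks

$$\mathbb K^3\ni\boldsymbol z_j\perp\big(\boldsymbol g^\top\boldsymbol z_j-\eta A_j(\boldsymbol x,\boldsymbol p)\big)\boldsymbol g+\big(\boldsymbol e_2^\top\boldsymbol z_j-\eta B_j(\boldsymbol x,\boldsymbol p)\big)\boldsymbol e_2\in\mathbb K^3.\tag{3.2}$$

Write $\sigma_j=\boldsymbol g^\top\boldsymbol z_j$ and $\tau_j=\boldsymbol e_2^\top\boldsymbol z_j$. The quadratic form of the enlarged matrix is $\boldsymbol x^\top M_1\boldsymbol x+\sum_j(\sigma_j^2+\tau_j^2)$ plus $\eta$ times a bilinear form in $\boldsymbol x$ and $(\sigma_j,\tau_j)_j$. The matrix is therefore monotone for small $\eta$.

A vector $\alpha\boldsymbol g+\beta\boldsymbol e_2$ lies in $\mathbb K^3$ exactly when $\alpha\ge0$ and $\beta=0$. Hence (3.2) is equivalent to

$$\boldsymbol z_j\in\mathbb K^3,\qquad\sigma_j=\eta\max\{a_j(\boldsymbol p),0\},\qquad\tau_j=\eta b_j(\boldsymbol p).$$

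As $\boldsymbol z_j$ runs through $\mathbb K^3$, the pair $(\sigma_j,\tau_j)$ runs through $\{\sigma>0\}\cup\{(0,0)\}$. The enlarged problem is thus solvable exactly for $\boldsymbol p\in S$. □

We next evaluate polynomials of any degree with a fixed number of cones. Rational functions are produced by feedback, as in the linear fractional representations of control theory [23]. The obstacle here is that the factor $\theta$ in Lemma 2.1 (3) depends on the norm of the vector being fed back. We remove this dependence by feeding back only rotated copies of the input.

**Proposition 3.1.** *Let $r\ge1$, and let $\Phi$ be a vector of real forms of the same odd degree $N$ in $\boldsymbol P=(P_0,\dots,P_r)$. There is a scalar function $\omega>0$ such that $\omega\Phi$ is $r$-computable on $\mathbb R^{r+1}\setminus\{\boldsymbol0\}$.*

*Proof.* For $\epsilon>0$ and $j=1,\dots,r$, put

$$\theta_j=\frac{P_j}{\|\boldsymbol P\|},\qquad\zeta_j=\frac{1-\mathrm i\epsilon\theta_j}{1+\mathrm i\epsilon\theta_j}.$$

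For $\alpha\in\mathcal A=\{-N,\dots,N\}^r$, define

$$\boldsymbol v_\alpha=(2N+1)^{-r/2}\,\zeta_1^{\alpha_1}\cdots\zeta_r^{\alpha_r}\,\boldsymbol P\in\mathbb C^{r+1}.$$

Regard $\boldsymbol v=(\boldsymbol v_\alpha)_{\alpha\in\mathcal A}$ as a real vector. Each $\zeta_j$ has modulus one, so $\|\boldsymbol v\|=\|\boldsymbol P\|$. Define $r$ blocks $\boldsymbol u_{[j]}=(P_j,\boldsymbol v)$. By Lemma 2.1 (3),

$$|\boldsymbol u_{[j]}|=(\|\boldsymbol P\|,\theta_j\boldsymbol v).$$

Whenever $\alpha$ and $\beta=\alpha+\boldsymbol e_j$ belong to $\mathcal A$, we have

$$\boldsymbol v_\beta-\boldsymbol v_\alpha=-\mathrm i\epsilon\,(\theta_j\boldsymbol v_\alpha+\theta_j\boldsymbol v_\beta).$$

The right side is $\epsilon$ times a fixed real-linear function of $|\boldsymbol u_{[j]}|$. Sum these identities along a fixed lattice path from $0$ to each $\alpha$. Since $\boldsymbol v_0$ is a constant multiple of $\boldsymbol P$, we obtain

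$$\boldsymbol u=\epsilon W_0|\boldsymbol u|+C\boldsymbol P,$$

where $W_0$ and $C$ depend on neither $\epsilon$ nor $\boldsymbol P$. Fix $\epsilon$ with $\epsilon\|W_0\|<1$. Then $\boldsymbol u$ is the unique solution of this equation, and $\boldsymbol v$ is $r$-computable.

The polynomials $(1-\mathrm i\epsilon\theta)^{N+a}(1+\mathrm i\epsilon\theta)^{N-a}$, $-N\le a\le N$, form a basis of the complex polynomials of degree at most $2N$. Put $\Delta=\prod_j(1+\epsilon^2\theta_j^2)^N$. For every real polynomial $A(\theta_1,\dots,\theta_r)$ of degree at most $2N$, the quotient $A/\Delta$ is then a linear combination of the $\zeta^\alpha$, $\alpha\in\mathcal A$. Thus each $P_lA/\Delta$ is a real-linear function of $\boldsymbol v$.

As $N$ is odd, every monomial of degree $N$ is some $P_l$ times a monomial in which $P_0$ has even exponent. Also, $P_0^2/\|\boldsymbol P\|^2=1-\sum_j\theta_j^2$. Each entry of $\Phi/\|\boldsymbol P\|^{N-1}$ therefore has the form $\sum_{l=0}^rP_lA_l(\theta)$ with $\deg A_l\le N-1$. The assertion holds with $\omega=1/(\|\boldsymbol P\|^{N-1}\Delta)$. □

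Homogenizing to a common odd degree and setting $\boldsymbol P=(1,\boldsymbol p)$ gives the following.

**Corollary 3.1.** *For every polynomial map $G$ on $\mathbb R^d$, there is a scalar function $\omega>0$ such that $\omega G$ is $d$-computable.*

### 3.2 A local description by $k-1$ parameters

In [21, 22], fixing the multiplier $s$ of Lemma 2.1 (1) turns the problem into a linear system with one boundary condition. We extend this device to products. After fixing $k-1$ numbers, we find through each point of a section a subset whose description has size independent of the $n_i$. Fixing multipliers is also the basis of Barvinok's treatment of few quadratic equations [2], and the iteration below resembles facial reduction [5].

**Proposition 3.2.** *Let $S$ be given by (1.2), with $k$ blocks and $M$ pseudomonotone, and assume (2.2). There is a finitely generated field $\mathbb F_0\subset\mathbb R$ with the following property. For every $\hat{\boldsymbol p}\in S$, there are real numbers $t_1,\dots,t_{k-1}$ and a set*

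$$T=\{\varphi(\boldsymbol v):\boldsymbol v\in\Omega,\ Q_1(\boldsymbol v)=\cdots=Q_k(\boldsymbol v)=0\}\tag{3.3}$$

*such that $\hat{\boldsymbol p}\in T\subset S$. Here $\Omega$ is an open box with rational vertices in a space of dimension at most $d+k+1$. The map $\varphi$ is affine, the $Q_i$ are polynomials of degree at most two, and all their coefficients lie in $\mathbb F_0(t_1,\dots,t_{k-1})$.*

*Proof.* Take $\boldsymbol w$ from Lemma 2.3 and an index $i_0$ with $\boldsymbol w_{[i_0]}\ne\boldsymbol0$. Let $\mathbb F_0$ be generated by the entries of $M$ and $\boldsymbol w$ and the coefficients of $\boldsymbol q(\cdot)$. Fix a solution triple $\hat{\boldsymbol z}=(\hat{\boldsymbol p},\hat{\boldsymbol x},\hat{\boldsymbol y})$.

**Step I: linear equations.** We define an affine space $\mathcal L\ni\hat{\boldsymbol z}$ of triples $\boldsymbol z=(\boldsymbol p,\boldsymbol x,\boldsymbol y)$, and disjoint index sets $\mathcal B,\mathcal C$. Impose $\boldsymbol y=M\boldsymbol x+\boldsymbol q(\boldsymbol p)$, and treat each block as follows.

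(a) If $\hat{\boldsymbol x}_{[i]}$ and $\hat{\boldsymbol y}_{[i]}$ are nonzero and $i\ne i_0$, then $\hat{\boldsymbol y}_{[i]}=s_iJ\hat{\boldsymbol x}_{[i]}$ with $s_i>0$. Impose $\boldsymbol y_{[i]}=s_iJ\boldsymbol x_{[i]}$, set $\boldsymbol u_i(\boldsymbol z)=\boldsymbol x_{[i]}$, and put $i$ in $\mathcal B$.

(b) If both are nonzero and $i=i_0$, then $\hat{\boldsymbol y}_{[i]}\perp\boldsymbol w_{[i]}$. By Lemma 2.1 (1), $\boldsymbol w_{[i]}$ is on the boundary of its cone, and $\hat{\boldsymbol x}_{[i]},\hat{\boldsymbol y}_{[i]}$ are positive multiples of $\boldsymbol w_{[i]},J\boldsymbol w_{[i]}$. Impose $\boldsymbol x_{[i]}\in\mathbb R\boldsymbol w_{[i]}$ and $\boldsymbol y_{[i]}\in\mathbb RJ\boldsymbol w_{[i]}$.

(c) If both are zero, impose $\boldsymbol x_{[i]}=\boldsymbol y_{[i]}=\boldsymbol0$.

(d) If exactly one is zero, require that block to vanish, and let $\boldsymbol u_i(\boldsymbol z)$ be the other block. Put $i$ in $\mathcal C$ if $\boldsymbol u_i(\hat{\boldsymbol z})$ is on the boundary of its cone.

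Write $\pi(\boldsymbol z)=(\boldsymbol p,(\boldsymbol u_i(\boldsymbol z))_{i\in\mathcal B})$, and let $\mathcal L^0$ be the direction space of $\mathcal L$. We maintain two properties.

**(P1)** For some open neighborhood $O$ of $\hat{\boldsymbol z}$, a point of $\mathcal L\cap O$ is a solution triple whenever $\boldsymbol u_i^\top J\boldsymbol u_i=0$ for $i\in\mathcal B$ and $\boldsymbol u_i^\top J\boldsymbol u_i\ge0$ for $i\in\mathcal C$.

**(P2)** Let $\boldsymbol h=(\boldsymbol0,\boldsymbol\xi,M\boldsymbol\xi)\in\mathcal L^0$. If $(M\boldsymbol x^\circ)^\top\boldsymbol\xi=0$ and the first entry of $\boldsymbol u_i(\boldsymbol h)$ vanishes for all $i\in\mathcal B$, then $\pi(\boldsymbol h)=\boldsymbol0$.

Property (P1) holds because all other requirements are open conditions satisfied at $\hat{\boldsymbol z}$. For (P2), only blocks of type (a) contribute to $\boldsymbol\xi^\top M\boldsymbol\xi$. Lemma 2.2 (1) gives

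$$0\le\boldsymbol\xi^\top M\boldsymbol\xi=\sum_{i\in\mathcal B}s_i\,\boldsymbol\xi_{[i]}^\top J\boldsymbol\xi_{[i]}=-\sum_{i\in\mathcal B}s_i\|\boldsymbol\xi_{[i]}\|^2,$$

which proves (P2).

**Step II: reduction of $\mathcal C$.** Let $\mathcal N=\mathcal L^0\cap\mathrm{Ker}(\pi)$. We stop if some $\boldsymbol h\in\mathcal N$ satisfies

$$\boldsymbol u_i(\hat{\boldsymbol z})^\top J\boldsymbol u_i(\boldsymbol h)>0\qquad\text{for all }i\in\mathcal C,\tag{3.4}$$

and in particular if $\mathcal C=\emptyset$. Otherwise, Gordan's theorem gives a nonempty set $\mathcal I\subset\mathcal C$ and numbers $\lambda_i>0$ such that $\boldsymbol z=\hat{\boldsymbol z}$ satisfies

$$\sum_{i\in\mathcal I}\lambda_i\,\boldsymbol u_i(\boldsymbol z)^\top J\boldsymbol u_i(\boldsymbol h)=0\qquad\text{for all }\boldsymbol h\in\mathcal N.\tag{3.5}$$

Normalize one $\lambda_i$ to be $1$. Add the homogeneous linear equations (3.5) in $\boldsymbol z$ to the definition of $\mathcal L$, move $\mathcal I$ from $\mathcal C$ to $\mathcal B$, and update $\pi$.

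Property (P1) persists. Suppose that $\boldsymbol h$ satisfies the hypotheses of the new (P2). By the old (P2), it belongs to the old space $\mathcal N$. We may therefore take $\boldsymbol z=\boldsymbol h$ in (3.5), which gives $-\sum_{i\in\mathcal I}\lambda_i\|\boldsymbol u_i(\boldsymbol h)\|^2=0$. So (P2) persists too. We repeat the step until it stops, as it must because $\mathcal C$ shrinks.

We now count the numbers adjoined to $\mathbb F_0$. Step I uses one for each block of type (a). The space $\mathcal N$ always has a basis over the current field, so each round of Step II uses $|\mathcal I|-1$ more. Each block is charged at most once. If a round occurs, the block with $\lambda_i=1$ is not charged. If none occurs, $i_0$ is not charged. Thus the final space $\mathcal L$ is defined over a field $\mathbb F=\mathbb F_0(t_1,\dots,t_{k-1})$.

**Step III: projection.** The set

$$O'=\{\boldsymbol z\in\mathcal L\cap O:\boldsymbol u_i(\boldsymbol z)^\top J\boldsymbol u_i(\boldsymbol z)>0\text{ for all }i\in\mathcal C\}$$

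is open in $\mathcal L$. By (3.4), it contains $\hat{\boldsymbol z}+t\boldsymbol h$ for small $t>0$. Since $\pi(\boldsymbol h)=\boldsymbol0$, the set $\pi(O')$ is a neighborhood of $\pi(\hat{\boldsymbol z})$ in $\pi(\mathcal L)$. By (P1), every point of $\pi(O')$ with $\boldsymbol u_i^\top J\boldsymbol u_i=0$ for all $i\in\mathcal B$ has $\boldsymbol p\in S$.

By (P2), the restriction of $\pi$ to $\mathcal L^0$ vanishes on the common kernel of $d+1+|\mathcal B|$ linear functionals. Hence $\dim\pi(\mathcal L)\le d+k+1$. Choose affine coordinates $\boldsymbol v$ on $\pi(\mathcal L)$ over $\mathbb F$, and a rational box $\Omega$ inside $\pi(O')$ that contains $\pi(\hat{\boldsymbol z})$. Let $\varphi$ be the $\boldsymbol p$-component. Put $Q_i=\boldsymbol u_i^\top J\boldsymbol u_i$ for $i\in\mathcal B$, and $Q_i=0$ otherwise. This gives (3.3). □

## 4 The sections of the range $\mathcal R(\mathbb K,M)$

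### 4.1 The case of algebraic sets

**Theorem 4.1.** *For any real polynomials $a,b$ on $\mathbb R^d$, the set $S=\{a>0\}\cup\{b=0\}$ satisfies $\nu(S)\le d+1$. In particular:*

(1) *Every real algebraic set $S\subset\mathbb R^d$ has $\nu(S)\le d+1$.*

(2) *Every semialgebraic set $S\subset\mathbb R$ has $\nu(S)\le2$. If it has at least three components, then $\nu_{\rm ps}(S)=\nu(S)=2$.*

*Proof.* By Corollary 3.1, $(\omega a,\omega b)$ is $d$-computable for some $\omega>0$. Apply Lemma 3.2 with $l=1$.

For (1), take $a=0$, and let $b$ be the sum of the squares of the defining polynomials. For (2), choose $a$ to vanish exactly on the finite set $\mathrm{bd}(S)$ and to be positive exactly on $\mathrm{int}(S)$. This is possible with roots of multiplicity one or two. Let $b$ vanish exactly on $S\cap\mathrm{bd}(S)$. The lower bound is Corollary 2.1. □

The map $\boldsymbol q(\cdot)$ in this construction is injective, because $\boldsymbol c(\boldsymbol p)$ has every $p_j$ among its entries. So $S$ is affinely isomorphic to the intersection of the range with a $d$-dimensional affine subspace.

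**Example 4.1.** Let $\mathbb K=\mathbb K^3\times\mathbb K^3$, $\boldsymbol g=(1,0,-1)^\top$, and

$$M=\begin{bmatrix}I&0\\-\boldsymbol e_2\boldsymbol e_2^\top&\boldsymbol g\boldsymbol g^\top+\boldsymbol e_2\boldsymbol e_2^\top\end{bmatrix},\qquad\boldsymbol q(p)=\Big(-p,\,-1,\,-p,\,0,\,\frac12+\frac p4,\,0\Big)^\top.$$

This matrix is monotone. The first block forces $x_2=\frac12+\frac{p}{2\sqrt{1+p^2}}$. The second is solvable exactly when $x_2=\frac12+\frac p4$. Hence the line meets the range at the three points $p=0,\pm\sqrt3$.

For the lower bound when $d\ge2$, we use the following setting. The real polynomial $f$ on $\mathbb R^d$ has degree $m\ge d+1$, its homogenization defines a smooth hypersurface $X\subset\mathbb P^d(\mathbb C)$, and $S=\{\boldsymbol p\in\mathbb R^d:f(\boldsymbol p)=0\}$ is nonempty. Then $f$ is irreducible, and $S$ is a manifold of dimension $d-1$. Consequently $S$ lies in no hyperplane. It also has empty interior, so (2.2) holds.

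Let $\mathbb F_0\subset\mathbb R$ be a finitely generated field containing the coefficients of $f$. We call $\boldsymbol p\in S$ *generic* if the only polynomials over $\mathbb F_0$ that vanish at $\boldsymbol p$ are the multiples of $f$. Equivalently, $\mathbb F_0(\boldsymbol p)$ has transcendence degree $d-1$ over $\mathbb F_0$. Such points exist by the implicit function theorem, because $\mathbb F_0$ is countable.

The *gonality* of an irreducible complex curve is the least degree of a nonconstant map from its smooth projective model to $\mathbb P^1$. We use two facts from Bastianelli, De Poi, Ein, Lazarsfeld and Ullery [3, Section 1 and Corollary 1.11].

- The image of a curve of gonality at most $\delta$ under a nonconstant map has gonality at most $\delta$.
- If a general point of a smooth hypersurface $X\subset\mathbb P^d(\mathbb C)$ of degree $m\ge d+1$ lies on an irreducible curve in $X$ of gonality at most $\delta$, then $\delta\ge m-d+1$.

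**Lemma 4.1.** *Let $\boldsymbol p\in S$ be generic, let $\mathbb E\subset\mathbb R$ be a finitely generated extension of $\mathbb F_0$, and let $t\in\mathbb R$. If $\boldsymbol p$ is not algebraic over $\mathbb E$, then $[\mathbb E(t,\boldsymbol p):\mathbb E(t)]\ge m-d+1$.*

*Proof.* Assume that this degree $\delta$ is finite. Then $t$ is transcendental over $\mathbb E$. Replace $\mathbb E$ by its algebraic closure in $\mathbb E(t,\boldsymbol p)$, which is a finite extension and does not increase $\delta$. Now $\mathbb E(t,\boldsymbol p)$ is the function field of a smooth, projective, geometrically irreducible curve $\Gamma$ over $\mathbb E$. The element $t$ defines a map $\Gamma\to\mathbb P^1$ of degree $\delta$, and $\boldsymbol p$ defines a nonconstant map $\Gamma\to X$.

Write $\mathbb E$ as the function field of a variety $U$ over $\mathbb F_0$. After shrinking $U$, the curve and both maps extend to a smooth family over $U$, with the same properties on each fiber. Since $\boldsymbol p$ is generic, the total space dominates $X$. Extend scalars to $\mathbb C$. A general point of $X$ then lies on the image of a fiber, which is a curve of gonality at most $\delta$. The result follows from [3]. □

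**Theorem 4.2.** *For each $d\ge2$ there is an integer $m_d$ with the following property. Let $f$ be a real polynomial on $\mathbb R^d$ of degree $m\ge m_d$ whose homogenization defines a smooth complex projective hypersurface. If $S=\{\boldsymbol p\in\mathbb R^d:f(\boldsymbol p)=0\}$ is nonempty, then*

$$\nu_{\rm ps}(S)=\nu(S)=d+1.$$

*Proof.* The upper bound is Theorem 4.1. Suppose that $S$ is a section with $k\le d$ blocks and $M$ pseudomonotone. Enlarge the field $\mathbb F_0$ of Proposition 3.2 by the coefficients of $f$, and choose a generic point $\hat{\boldsymbol p}\in S$. Take the resulting set $T$ and the field $\mathbb F=\mathbb F_0(t_1,\dots,t_{k-1})$.

The set $T$ is the projection of a set defined over $\mathbb F$ by polynomials of degree at most two in at most $3d+1$ variables. Apply cylindrical algebraic decomposition [4, Chapters 5 and 11]. It writes $T$ as a union of cylindrical cells, defined over $\mathbb F$ by polynomials of degree at most $D=D(d)$. On each cell, each coordinate $p_j$ is of one of two kinds:

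- *free:* it ranges over an open interval depending on $p_1,\dots,p_{j-1}$;
- *determined:* it is a continuous semialgebraic function of $p_1,\dots,p_{j-1}$, and its value has degree at most $D$ over $\mathbb F(p_1,\dots,p_{j-1})$.

Consider the cell containing $\hat{\boldsymbol p}$. We show that $m-d+1\le D^d$.

**Case I: no coordinate is free.** Then $[\mathbb F(\hat{\boldsymbol p}):\mathbb F]\le D^d$. Since $\hat{\boldsymbol p}$ is generic, $\mathbb F$ has transcendence degree at least $d-1$ over $\mathbb F_0$, so $k=d$. The point $\hat{\boldsymbol p}$ cannot be algebraic over $\mathbb E=\mathbb F_0(t_1,\dots,t_{d-2})$. Apply Lemma 4.1 with $t=t_{d-1}$.

**Case II: some coordinate is free.** Let $p_j$ be the last free coordinate, and put $\mathbb E=\mathbb F(\hat p_1,\dots,\hat p_{j-1})$. Fix the first $j-1$ coordinates at their values in $\hat{\boldsymbol p}$, and vary $p_j=t$. This gives a continuous semialgebraic arc $\boldsymbol p(t)\in T\subset S$ through $\hat{\boldsymbol p}$, with

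$$[\mathbb E(t,\boldsymbol p(t)):\mathbb E(t)]\le D^d.$$

The arc is real analytic on some interval $(\hat p_j,\hat p_j+\epsilon)$. A polynomial over $\mathbb F_0$ that is nonzero at $\hat{\boldsymbol p}$ therefore vanishes at $\boldsymbol p(t)$ for at most countably many $t$ in this interval. There are countably many such polynomials, and $\mathbb E$ is countable. So we can choose $t$ transcendental over $\mathbb E$ with $\boldsymbol p(t)$ generic. Lemma 4.1 applies again.

In both cases $m\le D^d+d-1$, and the theorem holds with $m_d=D^d+d$. □

### 4.2 The case of semialgebraic sets

Testing the defining inequalities one at a time would use an unbounded number of cones. We avoid this through a counted variant of Mostowski's separation by square roots [16]. Related lower bounds appear in [18], and normal crossing models are used for separation problems in [1].

We need resolution of singularities in the following form [10]: a smooth affine variety over $\mathbb R$ is the complement of a simple normal crossing divisor in a smooth projective variety over $\mathbb R$.

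**Lemma 4.2.** *Let $S\subset\mathbb R^d$ be semialgebraic, and let $V\subset\mathbb R^d$ be algebraic of dimension at most $r$. There are an algebraic set $V'\subset V$ of dimension at most $r-1$ (empty if $r=0$), polynomial maps $G_1,\dots,G_r$, and a polynomial $H$ such that, for $\boldsymbol p\in V\setminus V'$,*

$$\boldsymbol p\in S\iff H\big(\boldsymbol p,\|G_1(\boldsymbol p)\|,\dots,\|G_r(\boldsymbol p)\|\big)>0.$$

*Proof.* If $\dim V<r$, take $V'=V$. If $r=0$, interpolate. Otherwise, let $f_1,\dots,f_l$ be polynomials whose signs determine $S$, and let $Y$ be the Zariski closure of $V$ as an affine variety over $\mathbb R$.

Remove from $Y$ the zero set of a polynomial that vanishes identically on no $r$-dimensional component. We can choose it so that the remaining variety $U$ is smooth of pure dimension $r$, and so that each $f_i$ is identically zero or nowhere zero on each component of $U$. Put $V'=V\setminus U(\mathbb R)$. Membership in $S$ is constant on connected subsets of $U(\mathbb R)$.

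Write $U=Z\setminus\mathcal D$, with $Z$ smooth and projective and $\mathcal D$ a simple normal crossing divisor. Blow up in turn the strict transforms of the loci where $r,r-1,\dots,2$ components of $\mathcal D$ meet. This is the usual barycentric subdivision, and it leaves $U$ unchanged. Group the exceptional divisors by the step that creates them, and let the strict transform of $\mathcal D$ form one more group. We may thus assume that

$$\mathcal D=\mathcal D_1\cup\dots\cup\mathcal D_r$$

has normal crossings, with each $\mathcal D_j$ smooth and possibly empty or disconnected.

Removing from $Z$ the quadric $\sum z_i^2=0$ leaves an affine variety containing the compact set $Z(\mathbb R)$. Let the vector $\boldsymbol\phi$ list generators of its coordinate ring, and let $\boldsymbol\gamma_j$ list generators of the ideal of $\mathcal D_j$. On $U(\mathbb R)$, define the bounded map

$$\Psi=\Big(\boldsymbol\phi,\frac{\boldsymbol\gamma_1}{\|\boldsymbol\gamma_1\|},\dots,\frac{\boldsymbol\gamma_r}{\|\boldsymbol\gamma_r\|}\Big).$$

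We claim that $\Psi(U(\mathbb R)\cap S)$ and $\Psi(U(\mathbb R)\setminus S)$ have disjoint closures. Suppose that $\Psi$ has the same limit along a sequence in $S$ and along a sequence outside $S$. Since $\boldsymbol\phi$ embeds $Z(\mathbb R)$, both sequences converge to one point $\xi\in Z(\mathbb R)$.

In a small coordinate cube around $\xi$, each $\mathcal D_j$ through $\xi$ is a coordinate hyperplane $\{\tau_j=0\}$. There $\boldsymbol\gamma_j=\tau_j\tilde{\boldsymbol\gamma}_j$, with $\tilde{\boldsymbol\gamma}_j$ continuous and nonzero. The limit of $\boldsymbol\gamma_j/\|\boldsymbol\gamma_j\|$ therefore determines the eventual sign of $\tau_j$. Both sequences eventually lie in the same orthant for these coordinates. That orthant is a connected subset of $U(\mathbb R)$, which is a contradiction.

By the Stone–Weierstrass theorem, some polynomial $P$ is positive on the first closure and negative on the second. The entries of $\boldsymbol\phi$ and $\boldsymbol\gamma_j$ are regular functions on $U(\mathbb R)$. They are thus quotients of polynomials in $\boldsymbol p$ with a common denominator $c$ that is positive on $U(\mathbb R)$. Write $\boldsymbol\gamma_j=G_j/c$. Then

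$$\Big(c\prod_{j=1}^r\|G_j\|\Big)^{\deg P}\,P\circ\Psi$$

is a polynomial in $\boldsymbol p$ and the $\|G_j\|$, and it has the required sign. □

**Theorem 4.3.** *Every semialgebraic set $S\subset\mathbb R^d$ satisfies $\nu(S)\le d^2+5d+2$.*

*Proof.* Repeated use of Lemma 4.2 gives algebraic sets

$$\mathbb R^d=V_d\supset V_{d-1}\supset\cdots\supset V_{-1}=\emptyset$$

and functions $h_0,\dots,h_d$ such that $S$ agrees with $\{h_r>0\}$ on $V_r\setminus V_{r-1}$. All the $h_r$ are polynomials in $\boldsymbol p$ and a common list of $R=d(d+1)/2$ norms $\|G_1\|,\dots,\|G_R\|$. Choose polynomials $\chi_r\ge0$ with zero sets $V_r$. We compute in four stages, joined by Lemma 3.1 (2).

1. By Corollary 3.1, $d$ cones give $\omega\cdot(1,\boldsymbol p,G_1,\dots,G_R)$ with $\omega>0$.
2. Another $R$ cones give the nonzero vector $\boldsymbol P=\omega\cdot(1,\boldsymbol p,\|G_1\|,\dots,\|G_R\|)$.
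3. Homogenize the polynomials defining all $h_r$ and $\chi_r$ to a common odd degree. By Proposition 3.1 with input $\boldsymbol P$, another $d+R$ cones give all $\omega'h_r$ and $\omega'\chi_r$, with $\omega'>0$.
4. Another $d+1$ cones give $a_r=\omega'(\chi_r+\max\{h_r,0\})$ and $b_r=\omega'\chi_{r-1}$ for $0\le r\le d$.

The condition "$a_r>0$ or $b_r=0$" fails exactly on $(V_r\setminus V_{r-1})\setminus S$. These $d+1$ conditions therefore define $S$. By Lemma 3.2,

$$\nu(S)\le d+R+(d+R)+2(d+1)=d^2+5d+2.\qquad\square$$

Table 1 gathers the results. The upper bounds use monotone matrices, and the lower bounds hold for all pseudomonotone matrices.

**Table 1: The number of cones needed for a section $S$**

| The set $S$ | Number of cones |
|---|---|
| Semialgebraic in $\mathbb R$, with at least three components | exactly $2$ |
| Real algebraic in $\mathbb R^d$ | at most $d+1$ |
| Hypersurface in $\mathbb R^d$ as in Theorem 4.2 | exactly $d+1$ |
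| Semialgebraic in $\mathbb R^d$ | at most $d^2+5d+2$ |

## 5 Concluding remarks and future topics

The four-case description in [22] depends on there being only one cone. With $k\ge2$ cones, the ranges of monotone problems have every real algebraic subset of $\mathbb R^{k-1}$ among their sections. They do not have every real algebraic subset of $\mathbb R^k$, and passing to pseudomonotone matrices does not move this threshold.

Three questions remain open. First, for general semialgebraic sets and $d\ge2$, we have only placed the worst-case number of cones between $d+1$ and $d^2+5d+2$. Second, our constructions use nonsymmetric matrices, and we do not know whether $d+1$ cones suffice for algebraic sets when $M$ is symmetric positive semidefinite. Third, the threshold $m_d$ comes from cylindrical decomposition, and we have not determined its smallest value.
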